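\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\f}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\wt}{\widetilde}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{prop}[theo]{{\sc Proposition}}
\newtheorem{lem}[theo]{{\sc Lemma}}

\title[Double Scaling Limit on a Fine Lattice]
{Double Scaling Limit for Random Matrices\\ with Entries in a Fine Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

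\begin{document}

\begin{abstract}
We prove that the Painlev\'e II double scaling limit at the merging of two cuts persists when the entries of the Hermitian one-matrix model are restricted to a lattice. The mesh is a small but fixed multiple of the typical size of an entry, the operator norm is cut off at a large constant, and the polynomial potential is centered and corrected by an explicit quadratic term. For the even quartic potential on such a lattice we find the critical coupling exactly and prove that the phase transition is of the third order.
\end{abstract}

\maketitle

\section{Introduction}

Fix $h>0$, and let $\mathcal L_N$ be the lattice of Hermitian $N\times N$ matrices $M$ with $\sqrt N M_{ij}\in h\Z[i]$ for all $i,j$. The object of this paper is the {\it lattice ensemble}
\begin{equation}\label{lat}
\operatorname{Prob}(M)\propto \exp\left(-N\Tr V(M)\right),\qquad M\in\mathcal L_N,\quad \|M\|\le R .
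\end{equation}
Here $V$ is a real polynomial of even degree $p\ge2$ with positive leading coefficient, $\|M\|$ is the operator norm, and $R$ is a large constant. The mesh $h$ does {\it not} depend on $N$. Thus $\sqrt NM/h$ is a matrix of Gaussian integers of typical size $O(1)$, and (\ref{lat}) is a spin system with finitely many states. It has no unitary symmetry, and its eigenvalues have no joint density. We write $Z_N^h(V)$ for the sum of the weights in (\ref{lat}), multiplied by the volume of a cell of $\mathcal L_N$.

The continuous counterpart of (\ref{lat}) is the unitary ensemble $Z_N(V)^{-1}e^{-N\Tr V(M)}dM$. Let $K_n(x,y)$ be the kernel of the orthogonal projection in $L^2(\R)$ onto
\begin{equation}\label{Pn}
\mathcal P_n=\{P e^{-NV/2}:\ P \text{ is a polynomial},\ \deg P<n\}.
\end{equation}
The eigenvalues of the unitary ensemble form a determinantal process with kernel $K_N$. Their distribution tends to the equilibrium measure $d\nu_V=\rho_V\,dx$, which is characterized by
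\begin{equation}\label{EL}
2\Pi(x)-V(x)\le l\quad\text{on }\R,\qquad \Pi(z)=\int\log|z-y|\,d\nu_V(y),
\end{equation}
with equality on the support. The function $\pi^2\rho_V^2$ is the negative part of the polynomial $\frac14V'(x)^2-\int\frac{V'(x)-V'(y)}{x-y}d\nu_V(y)$, see \cite{DKM}. In particular, $\rho_V$ is uniformly bounded when $V$ ranges over a compact set. We denote the variance of $\nu_V$ by $q_V$, and we call $V$ {\it centered} if $\nu_V$ has mean zero.

Bleher and Eynard \cite{BE} studied the critical case in which $\rho_V$ has a zero of order $2m$ at an interior point $c$ of its support. For $m=1$ they found a third order phase transition, as in \cite{GW}, and they derived a limiting kernel built from the Hastings--McLeod solution of the Painlev\'e II equation. For $m>1$ they derived the Painlev\'e II hierarchy. Rigorous results for $m=1$ are in \cite{BDJ}, \cite{BI}, \cite{CK}, \cite{Shc}. We will use \cite[Theorem 2.1]{CK} in the following form. Suppose that the support is $[a_1,a_2]$ and that the only singular point is a double zero $c\in(a_1,a_2)$ of $\rho_V$. If $n$ and the real parameter $N$ tend to infinity with $n^{2/3}(n/N-1)\to L$, then, locally uniformly in $u,v$,
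\begin{equation}\label{CK}
\frac1{(bn)^{1/3}}K_n\left(c+\frac u{(bn)^{1/3}},c+\frac v{(bn)^{1/3}}\right)\to K^{\rm II}(u,v;\kappa),
\end{equation}
where
\begin{equation}\label{CKc}
b=\frac{\pi\rho_V''(c)}8,\qquad \kappa=\frac{L\,b^{-1/3}}{\sqrt{(a_2-c)(c-a_1)}}\,,
\end{equation}
and $K^{\rm II}$ is the Painlev\'e II kernel, called $K^{crit}$ in \cite{CK}.

All these works start from unitary invariance. So does \cite{CKLW}, where the kernel is shown to survive the addition of a small Gaussian matrix. The usual non-invariant models give no information on this critical point, because the density of a Wigner-type matrix has only square root and cubic root singularities \cite{AEK}. We ask whether the two critical phenomena of \cite{BE} occur in a discrete system:
\begin{enumerate}
\item the third order singularity of the free energy;
\item the double scaling limit of the eigenvalues.
\end{enumerate}

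Both do, and the only effect of a fine lattice is to change one coefficient of $V$. For $q>0$ define $v=v_h(q)$ and $a_h(q)$ by
\begin{equation}\label{ah}
\frac{\sum_{z\in h\Z[i]}|z|^2e^{-|z|^2/v}}{\sum_{z\in h\Z[i]}e^{-|z|^2/v}}=q,\qquad a_h(q)=\frac1q-\frac1v\,.
\end{equation}
The function $a_h$ is analytic. By Poisson summation, $a_h(q)\sim4\pi^2h^{-2}e^{-\pi^2q/h^2}$ and $a_h'(q)\to0$ as $h\to0$, locally uniformly in $q$. For centered $V$ we set
\begin{equation}\label{Vh}
\boxed{V^h(x)=V(x)-\tfrac12\,a_h(q_V)\,x^2.}
\end{equation}
In all the statements below, $R$ is sufficiently large, $h$ is then sufficiently small, and both stay fixed as $N\to\infty$.

{\it Free energy.} For centered $V$, critical or not, the lattice ensemble with potential $V^h$ has the limiting eigenvalue distribution $\nu_V$, and
\begin{equation}\label{free}
\frac1{N^2}\log\frac{Z_N^h(V^h)}{Z_N(V)}=\frac12\log\Bigg(\frac{h^2}{\pi q_V}\sum_{z\in h\Z[i]}e^{-|z|^2/v_h(q_V)}\Bigg)+o(1).
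\end{equation}
The lattice ensemble with potential $x^4/4-\tau x^2$ has a third order transition at $\tau_c=1+\frac12a_h(2)$ (Theorem \ref{quartic}).

The closest earlier work concerns rectangular matrices of Ising spins. Their reduction to an invariant model was found in \cite{CKPR}, to all orders of the high temperature expansion. In \cite{HMS} it was extended to general potentials, under assumptions on the dominant saddle point, and a third order splitting of the spectrum was predicted and observed numerically. Our result establishes this picture for Hermitian matrices of many-valued spins.

{\it Case $m=1$. Double scaling limit.} Every limit (\ref{CK}) for a polynomial potential holds in the lattice ensemble, with the same constants, after centering and the substitution (\ref{Vh}). The convergence is that of point processes in distribution (Theorem \ref{PII}). This includes the nonsymmetric quartic polynomials of \cite{BE}.

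{\it General case, $m\ge1$. Double scaling limit.} Put $\ell=N^{-1/(2m+1)}$. Let $V_N$ be centered polynomials from a compact set, and let $c_N$ be points such that
\begin{equation}\label{H1}
\rho_{V_N}(c_N+y)\le C_0\,y^{2m}+O(\ell^{2m})\qquad\text{uniformly in }y\in\R .
\end{equation}
Suppose that the kernels for $V_N$ have a double scaling limit: for every sequence $n=N+o(1/\ell)$,
\begin{equation}\label{H2}
\ell K_n(c_N+\ell u,c_N+\ell v)\to\mathcal K(u,v)\qquad\text{locally uniformly}.
\end{equation}
Then the rescaled eigenvalues of the lattice ensemble with potential $V_N^h$ converge to the determinantal process with kernel $\mathcal K$ (Theorem \ref{main}). For $m>1$ we take (\ref{H2}), which concerns only the unitary ensemble, as a hypothesis.

The proof has four steps. In Section 2 we evaluate an angular integral that replaces unitary invariance. In Section 3 we write $e^{-N\Tr V}$ as a Gaussian convolution and use the Gaussian to smooth the lattice. This couples $M$ to an auxiliary log-gas that differs from the unitary ensemble by a force of order $N^\de$ on each particle. In Section 4 we show that such a force does not change the double scaling limit. In Section 5 we show that, near the critical point, $M$ and the log-gas have the same rescaled eigenvalues.

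Throughout, $|X|$ is the Hilbert--Schmidt norm of a matrix and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For $y\in\R^N$, $\bar y$ and $q(y)$ are the mean and the variance of its coordinates, and $|y|_1=\sum|y_j|$. We identify $\C$ with $\R^2$, so that $z\cdot w=\Re\bar zw$. The size $N$ is always large.

\section{Angular Integral with an Entrywise Potential}

Let $W:\C\to\R$ and $W_0:\R\to\R$ be smooth functions with
\begin{equation}\label{W}
W(iz)=W(\bar z)=W(z),\qquad W_0(-x)=W_0(x),\qquad \|D^jW\|,\ |W_0^{(j)}|\le\ep\quad(2\le j\le10).
\end{equation}
For $y\in[-2R,2R]^N$ put $Y=U\operatorname{diag}(y)U^*$ and
\begin{equation}\label{A}
\Phi(Y)=\sum_{i<j}W(\sqrt NY_{ij})+\sum_iW_0(\sqrt NY_{ii}),\qquad A(y)=\int_{SU(N)}e^{-\Phi(Y)}dU .
\end{equation}
Note that $\Phi$ is of order $\ep N^2$. In this section, constants do not depend on $y$, $N$, $W$, $W_0$ or $\ep$.

Let $\pi_v$ be the probability measure on $\C$ proportional to $e^{-|z|^2/v-W(z)}d^2z$, and let $q$ be its second moment. Integration by parts gives
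\begin{equation}\label{alpha}
\alpha:=\frac1q-\frac1v=\frac1{2q}\int z\cdot\nabla W\,d\pi_v .
\end{equation}
Rescale $z$ by $\sqrt v$ in the last expression and use $\nabla W(0)=0$, $D^3W(0)=0$. For bounded $v$ and small $\ep$ this gives $|\alpha|+|d\alpha/dv|\le C\ep$. Hence $dq/dv=1+O(\ep)$, and $\alpha=\alpha(q)$ is a $C\ep$-Lipschitz function of $q$.

\begin{prop}\label{force}
For every $\de>0$ there are $\ep_0,C>0$, depending on $R$ and $\de$, such that for $\ep\le\ep_0$, all $y\in[-2R,2R]^N$ and all $k$,
\begin{equation}\label{forceq}
\left|\frac{\partial\log A}{\partial y_k}+N\alpha(q(y))(y_k-\bar y)\right|\le C\left(\ep N|\bar y|+N^\de\right).
\end{equation}
\end{prop}

The rest of the section is the proof. We fix $y$ and $k$, and we may assume that $W(0)=0$.

\subsection{Concentration}

Put $\zeta_i=\sqrt N(Y_{ii}-\bar y)$, $z_0=\sqrt N\bar y$ and
$$\widehat W(\zeta)=W_0(z_0+\zeta)-W_0(z_0)-W_0'(z_0)\zeta .$$
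Since $\sum\zeta_i=0$, replacing $W_0(\sqrt NY_{ii})$ by $\widehat W(\zeta_i)$ changes $\Phi$ by a quantity independent of $U$. Let $\Phi_E$ be the resulting sum over a set $E$ of entries. We use two choices. If $E$ consists of all entries, the probability measure proportional to $e^{-\Phi_E}dU$ is denoted by $P$. If the upper left $2\times2$ block is omitted, it is the {\it cavity measure} $P'$.

Define a Hermitian matrix $B=B(Y)$ by $d\Phi_E=N\Tr(B\,dY)$, with $\bar y$ held fixed. Its entries in $E$ are $\nabla W(\sqrt NY_{ij})/(2\sqrt N)$ and $\widehat W'(\zeta_i)/\sqrt N$, and its other entries vanish. With $|X|_\infty=\max_{ij\in E}|X_{ij}|$ we have
\begin{equation}\label{DB}
|D^nB[X_1,\dots,X_n]|\le\ep|X_1|\prod_{j=2}^n\sqrt N|X_j|_\infty,\qquad 1\le n\le 9.
\end{equation}

We give $SU(N)$ the Hilbert--Schmidt metric, whose Ricci curvature is $N/2$ \cite{AGZ}. Gradients are elements of $su(N)$, defined by the variations $U\mapsto e^{tX}U$. Thus $\nabla\Phi_E=N[B,Y]$. As in \cite{GN}, we want to apply the Bakry--\'Emery theorem \cite{BGL}. It says that if $\operatorname{Hess}\wt\Phi\ge-N/4$, then the measure $\wt P\propto e^{-\wt\Phi}dU$ and the semigroup $\wt{\mathsf P}_t$ generated by $N^{-1}(\Delta-\nabla\wt\Phi\cdot\nabla)$ satisfy
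\begin{equation}\label{BEm}
|\nabla\wt{\mathsf P}_tf|\le e^{-t/4}\wt{\mathsf P}_t|\nabla f|,\qquad
\Var\wt{\mathsf P}_tf\le e^{-t/2}\Var f,\qquad
\wt P\big(|f-\wt\E f|\ge r\|f\|_{\rm Lip}\big)\le2e^{-Nr^2/8}.
\end{equation}
The Hessian of $\Phi_E$ involves $\|B\|$, which can be of order $\ep\sqrt N$. We therefore modify $\Phi_E$ where $\|B\|$ is large. Let $\mathcal G_j=\{U:\|B\|<70j\ep R\}$.

\begin{lem}\label{conc}
For small $\ep$ and either choice of $E$, there is a smooth function $\wt\Phi\le\Phi_E+1$ that equals $\Phi_E$ on $\mathcal G_3$ and satisfies $\operatorname{Hess}\wt\Phi\ge-N/4$. It is invariant under left multiplication by the signed permutation matrices in $SU(N)$ that preserve $E$. Moreover, $\wt P(\mathcal G_1^c)\le e^{-2N}$, and the original measure is at most $6\wt P$.
\end{lem}

\begin{proof}
The set $\mathcal G_1$ contains the identity. Put
$$\Phi^*(U)=\sup_{U'\in\mathcal G_4}\left[\Phi_E(Y')+N\Tr B(Y')(Y-Y')-\tfrac12\ep N|Y-Y'|^2\right].$$
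By (\ref{DB}), $\Phi^*\le\Phi_E$, with equality on $\mathcal G_4$. Since $|Y|$ does not depend on $U$, each function in the supremum is a constant plus $N\Tr(B'Y)$, where $\|B'\|\le C\ep$. Its second derivative along $e^{tX}U$ is $N\Tr([B',X][X,Y])$, which is at least $-N|X|^2/8$ for small $\ep$. This semiconvexity is preserved by the supremum and by convolution with the heat kernel.

As the smoothing time tends to zero, the convolution tends to $\Phi^*$ uniformly, and to $\Phi_E$ in $C^2$ on compact subsets of $\mathcal G_4$. We glue it to $\Phi_E$ by a fixed invariant cutoff that equals $1$ on $\mathcal G_3$ and is supported in $\mathcal G_4$. For a small enough smoothing time this gives $\wt\Phi$.

By sign symmetry, $\wt\E B$ is diagonal, so $\|\wt\E B\|\le4\ep R$. For a unit vector $e$, the function $e^*Be$ is $4\ep R$-Lipschitz. Apply (\ref{BEm}) with $r=8$ on a $\frac14$-net of at most $9^{2N}$ vectors. It follows that $\|B-\wt\E B\|\le64\ep R$ outside an event of probability $e^{-2N}$. Finally, $\int e^{-\Phi_E}\ge\int_{\mathcal G_1}e^{-\wt\Phi}\ge\frac12\int e^{-\wt\Phi}$, which gives the last claim.
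\end{proof}

\subsection{Response to a Local Perturbation}

In this subsection $E$ is the cavity set. Let $\mathsf P_t$ be the semigroup of the diffusion
\begin{equation}\label{SDE}
dU=\mathsf b(Y)U\,dt+U\circ d\Xi,\qquad \mathsf b(Y)=[Y,B(Y)],
\end{equation}
where $\Xi$ is Brownian motion in $su(N)$ with covariance $2t/N$. It is reversible for $P'$. Put $T_0=40\log N$.

The stationary diffusion for $\wt\Phi$ stays in $\mathcal G_2$ during $[0,4T_0]$, outside an event of probability $e^{-3N/2}$. Indeed, Lemma \ref{conc} places it in $\mathcal G_1$ at all multiples of $N^{-10}$. To leave $\mathcal G_2$ between two such times it must travel a distance of order one in a region where its coefficients are $O(N)$, and this has probability less than $e^{-N^2}$. The two diffusions have the same coefficients and proportional initial laws on $\mathcal G_3$. Hence
\begin{equation}\label{TV}
\text{their stationary path laws on $[0,4T_0]$ differ by at most $e^{-N}$ in total variation.}
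\end{equation}

We write $X\prec1$ if for all $p<\infty$ and $\de>0$ we have $\|X\|_p\le C_{p,\de}N^\de$ whenever $\ep\le\ep_0(R,p,\de)$, uniformly in all deterministic parameters. This relation is preserved by sums, products, integration over $[0,4T_0]$, and multiplication by $e^{C\ep T_0}$.

By an {\it observable} we mean the real or imaginary part of $Y_{12}$, of $Y_{ii}-\bar y$, or of $U_{ik}$, where $i=1,2$. Observables and their gradients are polynomials in $U,U^*$ whose derivatives of each order are bounded in Hilbert--Schmidt norm. For an observable $F$ set
$$\partial_Fg=\langle\nabla F,\nabla g\rangle,\qquad \mathcal T_Fg=\partial_F\int_0^{T_0}\mathsf P_tg\,dt .$$

\begin{lem}\label{resp}
For observables $F_0,\dots,F_r$ with $r\le4$, we have $\mathcal T_{F_1}\cdots\mathcal T_{F_r}F_0\prec1$ under $P'$. This function is everywhere bounded by $\exp(C\sqrt N\log N)$.
\end{lem}

\begin{proof}
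Fix $0=t_1<\dots<t_r<t_*\le4T_0$. Given a path $U_t$ and $\theta\in\R^r$, define $Z_t(\theta)\in SU(N)$ as follows. It starts from the identity, jumps from $Z$ to $\exp(\theta_j\nabla F_j(ZU_{t_j}))Z$ at time $t_j$, and between the jumps solves
\begin{equation}\label{Z}
\dot Z=\mathsf b(ZYZ^*)Z-Z\mathsf b(Y).
\end{equation}
If $U_t$ solves (\ref{SDE}), then so does $Z_tU_t$ between the jumps. By the Markov property,
\begin{equation}\label{kick}
\partial_{F_1}\mathsf P_{t_2-t_1}\cdots\partial_{F_r}\mathsf P_{t_*-t_r}F_0(U_0)
=\E\left[\partial_{\theta_1}\cdots\partial_{\theta_r}F_0(Z_{t_*}U_{t_*})\big|_{\theta=0}\ \Big|\ U_0\right].
\end{equation}

For $S\subset\{1,\dots,r\}$ let $Z_S$, $Y_S$, $B_S$ be the mixed derivatives of $Z$, $ZYZ^*$, $B(ZYZ^*)$ in the variables $\theta_j$, $j\in S$, at $\theta=0$. They are functionals of the path. Let $\partial_H$ be the derivative under the variation $U_t\mapsto e^{\theta_0H_t}U_t$, where $\sup_t|H_t|\le1$. We prove by induction on nonempty $S$ that
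\begin{equation}\label{abc}
{\rm(a)}\ \ |Z_S|\prec1,\qquad{\rm(b)}\ \ \sqrt N|Y_S|_\infty\prec1,\qquad{\rm(c)}\ \ \sup_H|\partial_HZ_S|\prec1 .
\end{equation}
By (\ref{kick}), claim (a) implies the first assertion of the lemma.

Let $j=\max S$. Then $Z_S=0$ before $t_j$, and $Z_S(t_j)$ is the derivative of $\nabla F_j(ZU)Z$ in the remaining variables. After $t_j$ we have $\dot Z_S=\mathcal M_tZ_S+f_S$, where
$$\mathcal M X=[XY+YX^*,B]+[Y,DB[XY+YX^*]]+[\mathsf b(Y),X],\qquad\|\mathcal M\|\le C(\ep+\|B\|),$$
and $f_S$ involves only proper subsets of $S$. Since always $\|B\|\le C\sqrt N$, Gronwall's inequality bounds all the quantities in (\ref{abc}) by $\exp(C\sqrt N\log N)$ on every path. This proves the second assertion of the lemma. It also shows that events of probability $e^{-N}$ are negligible. By (\ref{TV}), we may therefore use the path law for $\wt\Phi$ and make our estimates on the event that the path stays in $\mathcal G_2$. There $\|\mathcal M_t\|\le C\ep$.

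{\it Claim {\rm(a)}.} By the chain rule and (\ref{DB}), $|Z_S(t_j)|$ and $|f_S|$ are bounded by polynomials in $|Z_{S'}|$ and $\sqrt N|Y_{S'}|_\infty$, where $\emptyset\ne S'\subsetneq S$. Gronwall's inequality gives (a). Hence also $|Y_S|\prec1$ and $|B_S|\prec1$.

{\it Claim {\rm(b)}.} Apply $\partial_H$ to the equation for $Z_S$. We obtain
\begin{equation}\label{dH}
\frac d{dt}\partial_HZ_S=\mathcal M_t\partial_HZ_S+[Y,\mathcal D_t([H,Y])]+g_S,\qquad\mathcal D_t=D^2B[Y_S(t),\,\cdot\,].
\end{equation}
To estimate $g_S$, use (\ref{DB}) with $X_1$ equal to the argument that carries $\partial_H$, if there is one. The displayed term is the only one for which $|Y_S|_\infty$ is needed. Thus $\sup_H|g_S|\prec1$, and the same holds for $\partial_HZ_S(t_j)$. Duhamel's formula now gives
$$\partial_HY_S(t)=\int_{t_j}^t\mathcal J_{t,t'}\mathcal D_{t'}([H_{t'},Y_{t'}])\,dt'+\mathcal E_H,\qquad
\|\mathcal J_{t,t'}\|\le Ce^{C\ep(t-t')},\quad\sup_H|\mathcal E_H|\prec1,$$
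where $\mathcal J_{t,t'}$ is a linear operator on Hermitian matrices that does not depend on $H$.

Let $e$ run over the standard orthonormal basis of the Hermitian matrices supported on $E$. For $p$ a power of two, put
$$n(t)=\Big(\sum_e\wt\E\,\big|\sqrt N\langle e,Y_S(t)\rangle\big|^p\Big)^{1/p}.$$
The construction is equivariant under signed permutations of the indices $3,\dots,N$, and the orbit of each entry in $E$ has at least $N-2$ elements. Hence $\sqrt N|\wt\E\langle e,Y_S\rangle|\le C\wt\E|Y_S|\prec1$. We bound the fluctuation of $\langle e,Y_S\rangle$ by Proposition \ref{path} in the Appendix, using
$$\sup_H|\partial_H\langle e,Y_S(t)\rangle|\le\sup_H|\mathcal E_H|+4R\int_{t_j}^t|\mathcal D_{t'}^*\mathcal J_{t,t'}^*e|\,dt' .$$
The operator $\mathcal D$ acts on each entry separately, with norm at most $\ep\sqrt N|(Y_S)_{ii'}|$ on the entry $ii'$. In terms of the Schatten norm,
$$\Big(\sum_e|\mathcal D^*\mathcal J^*e|^p\Big)^{1/p}\le\|\mathcal J\|\,\|\mathcal D\|_{\mathfrak S_p}\le C\ep\|\mathcal J\|\Big(\sum_e\big|\sqrt N\langle e,Y_S\rangle\big|^p\Big)^{1/p}.$$
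Minkowski's inequality therefore yields
$$n(t)\le C_{p,\de}N^{2/p+\de}+C_p\,\ep\int_{t_j}^te^{C\ep(t-t')}n(t')\,dt' .$$
So $n(t)\le C_{p,\de}N^{2/p+\de}e^{C_p\ep T_0}$. Taking $p$ large and then $\ep$ small proves (b).

{\it Claim {\rm(c)}} follows from (b) and (\ref{dH}).
\end{proof}

\subsection{Cavity Expansion}

Let $z_a=\sqrt NF_a$, where $F_a$ runs over the observables. Thus $z$ consists of
$$x=\sqrt NY_{12},\qquad\zeta=(\zeta_1,\zeta_2),\qquad\xi_i=\sqrt NU_{ik}\quad(i=1,2).$$
Put $u=\xi_1\bar\xi_2$ and $\om(\zeta)=e^{-\widehat W(\zeta_1)-\widehat W(\zeta_2)}$. Then $P\propto e^{-W(x)}\om P'$. We also use the intermediate measure $P''\propto\om P'$. Multiplying $U$ on the left or right by monomial matrices, we see that all three measures are invariant under each of the maps
\begin{equation}\label{sym}
(x,u,\zeta)\mapsto(ix,iu,\zeta),\qquad(x,u,\zeta_1,\zeta_2)\mapsto(\bar x,\bar u,\zeta_2,\zeta_1),\qquad(x,\zeta,\xi)\mapsto(x,\zeta,-\xi).
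\end{equation}

Under $P$ the vector $z$ has mean zero by symmetry, and it has Gaussian tails by Lemma \ref{conc}. Jensen's inequality gives $dP'/dP\le Ce^{\ep|z|^2}$, so $\E'|z|\le C$. Hence $z$ has Gaussian tails under $\wt P'$ and $P'$ as well.

Our test functions, together with the derivatives that we use, will be bounded by $Ce^{c|z|^2}$. Here $c=c(R)$ is so small that this bound is $O(1)$ in $L^2(\wt P')$ and is at most $Ce^{N/4}$ everywhere. The ten derivatives in (\ref{W}) suffice for all the functions below. We let $\de$ change from line to line.

Integration by parts gives
$$\E'[(g-\mathsf P_{T_0}g)f(z)]=N^{-1/2}\sum_a\E'[\mathcal T_{F_a}g\cdot\partial_af(z)].$$
For the functions $g$ of Lemma \ref{resp}, (\ref{TV}) and (\ref{BEm}) give $\E'[f\,\mathsf P_{T_0}g]=\E'f\,\E'g+O(N^{-9})$. Iterating, we obtain for any observable $F$ and $r\le4$ that
\begin{equation}\label{exp}
\E'[Ff(z)]=\sum_{|\gamma|<r}N^{-|\gamma|/2}c_\gamma\,\E'\partial^\gamma f(z)+O(N^{-r/2+\de}).
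\end{equation}
Here $c_0=\E'F$, and the coefficients $c_\gamma=O(N^\de)$ do not depend on $f$.

{\bf Order $N^{-1/2}$.} Take $r=2$ in (\ref{exp}), and identify the coefficients by choosing $f$ linear. If $\Sigma$ is the covariance of $z$ under $P'$, then
$$\E'[(z_a-\E'z_a)f]=\sum_b\Sigma_{ab}\E'\partial_bf+O(N^{-1/2+\de}).$$
Let $G$ be an independent centered Gaussian vector with covariance $\Sigma$. By the last identity, the derivative in $t$ of $\E g(\E'z+\sqrt t\,(z-\E'z)+\sqrt{1-t}\,G)$ is $O(t^{-1/2}N^{-1/2+\de})$. Therefore
\begin{equation}\label{G1}
\E'g(z)=\E g(\E'z+G)+O(N^{-1/2+\de}).
\end{equation}
By (\ref{sym}), the components of $G$ corresponding to $x$ and to $\zeta$ are independent.

Next, suppose that $\E\psi(\zeta_1)=0$. Apply (\ref{exp}) with $r=2$, $F=U_{1k}$ and $f=\bar\xi_1\psi\,\om e^{-W}$. We have $c_0=0$, and every first derivative of $f$ has expectation zero. Hence
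\begin{equation}\label{diag}
\E\big[|\xi_1|^2\psi(\zeta_1)\big]=O(N^{-1/2+\de}).
\end{equation}

{\bf Order $N^{-1}$.} Let $\f(x)$ be odd, and write $x=(x_1,x_2)$. Apply (\ref{exp}) with $r=3$, $F=x_a/\sqrt N$ and $f=\f\om$. By parity, only the terms with exactly one derivative on $\f$ survive. Those in which $\om$ is differentiated carry an extra factor $N^{-1/2}$, and by (\ref{G1}),
\begin{equation}\label{fact}
\E'[\partial_a\f\,\partial_i\om]=c\,\E'[\partial_a\f\cdot\om]+O(N^{-1/2+\de}),
\end{equation}
with a bounded constant $c$ independent of $\f$. We again identify the coefficients by linear $\f$. With $v=\E''|x|^2$, this gives
$$\E''[x_a\f]=\tfrac v2\,\E''\partial_a\f+O(N^{-1+\de}).$$
The interpolation used for (\ref{G1}) now shows that for even $g$,
\begin{equation}\label{G2}
\E''g(x)=\int g\,\gamma_v\,d^2z+O(N^{-1+\de}),\qquad\gamma_v(z)=\frac{e^{-|z|^2/v}}{\pi v}\,.
\end{equation}
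In particular, $\E|x|^2$ equals the second moment of $\pi_v$ up to $O(N^{-1+\de})$. On the other hand, $|Y-\bar y|^2=Nq(y)$ gives $\E|x|^2=q(y)+O(1/N)$. So the number $\alpha$ that (\ref{alpha}) attaches to $v$ is $\alpha(q(y))+O(N^{-1+\de})$.

{\bf Order $N^{-3/2}$.} Apply (\ref{exp}) with $r=4$, $F=U_{1k}$ and $f=\bar\xi_2\f\om$, where $\f$ is odd. By (\ref{sym}), a surviving term has one derivative on $\bar\xi_2$ and exactly one on $\f$. Use (\ref{fact}), and identify the coefficients by linear $\f$ and (\ref{sym}). Writing $u=(u_1,u_2)$, we get
\begin{equation}\label{G3}
\E''[u_a\f]=c_N'\,\E''\partial_a\f+O(N^{-3/2+\de}),\qquad c_N'=O(N^{-1/2+\de}).
\end{equation}
Apply this to the components of the vector field $X(z)=(\nabla W(z)-2\alpha z)e^{-W(z)}$. By (\ref{alpha}),
$$\int\gamma_v\operatorname{div}X\,d^2z=\frac2v\int\gamma_v\,z\cdot X\,d^2z=0 .$$
So (\ref{G2}) and (\ref{G3}) give
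\begin{equation}\label{reg}
\E[u\cdot\nabla W(x)]=2\alpha\,\E[u\cdot x]+O(N^{-3/2+\de}).
\end{equation}

{\it Proof of Proposition \ref{force}.} We differentiate (\ref{A}), and we expand the identity $y_k=(U^*YU)_{kk}$. By permutation symmetry,
\begin{align*}
-\frac{\partial\log A}{\partial y_k}&=\binom N2N^{-1/2}\,\E[u\cdot\nabla W(x)]+\sqrt N\,\E\big[|\xi_1|^2W_0'(z_0+\zeta_1)\big],\\
y_k-\bar y&=2\binom N2N^{-3/2}\,\E[u\cdot x]+N^{-1/2}\,\E\big[|\xi_1|^2\zeta_1\big].
\end{align*}
By (\ref{diag}) and (\ref{reg}), the first term in the first line is $N\alpha(q(y))(y_k-\bar y)+O(N^\de)$. By (\ref{diag}) and $\E|\xi_1|^2=1$, the second term is $\sqrt N\big(W_0'(z_0)+\E\widehat W'(\zeta_1)\big)+O(N^\de)$. Since $|W_0'(z_0)|\le\ep|z_0|$, it remains to prove that
\begin{equation}\label{last}
|\E\widehat W'(\zeta_1)|\le C\ep|z_0|+O(N^{-1/2+\de}).
\end{equation}
This is clear for $|z_0|\ge1$. Otherwise we use (\ref{G1}) to replace the law of $\zeta$ by a Gaussian law with mean $(\mu,\mu)$, reweighted by $\om$. Let $\beta$ be the mean of $\widehat W'(\zeta_1)$ under this law. It vanishes when $\mu=z_0=0$, and it is $C\ep$-Lipschitz in these two parameters. So $|\beta|\le C\ep(|\mu|+|z_0|)$. Gaussian integration by parts and $\E\zeta_1=0$ give $|\mu|\le C|\beta|+O(N^{-1/2+\de})$. For small $\ep$ these two inequalities imply (\ref{last}). \qed

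\section{Backward Heat Flow}

Let $\mathcal V$ be a compact set of centered polynomials of degree $p$ with positive leading coefficients. Let $V=V_N\in\mathcal V$ and $q=q_V$. A polynomial $P$ of degree less than $2N$ satisfies $P(x)^2\le(C|x|)^{4N}\int_{-1}^1P^2$ for $|x|\ge1$. Hence we can fix $R_0\ge3$ such that for $R\ge R_0$ the support of $\nu_V$ lies in $[-R+1,R-1]$, and
\begin{equation}\label{tail}
\int_{|x|>R-1}f^2\le e^{-5N}\int_{-1}^1f^2,\qquad f\in\mathcal P_{2N}.
\end{equation}

The parameters are chosen in the following order. We fix $R\ge R_0$ and $\de=1/(20(2m+1)^2)$. Then we choose a small time $s>0$, then a small $\ep$, and finally a small $h$. Constants $C$ may depend on $\mathcal V,R,m,C_0$, but not on $s,\ep,h,N$. An event is {\it overwhelming} if its probability is $1-O(N^{-D})$ for every $D$.

Let $H_t$ be Hermitian Brownian motion with generator $\Delta/(2N)$. Then $\sup_{t\le s}\|H_t\|\le3\sqrt s$ with overwhelming probability.

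\subsection{Smoothing of the Lattice}

Put $a=a_h(q)$. The weights of the lattice ensemble with potential $V^h$ can be written as $e^{-N\Tr V(M)}\sigma_N(dM)$. In the variables $\sqrt NM_{ij}$, the measure $\sigma_N$ is a product of the measures
$$\sigma=h^2\sum_{z\in h\Z[i]}e^{a|z|^2}\de_z\quad(i<j),\qquad\sigma_0=h\sum_{x\in h\Z}e^{ax^2/2}\de_x\quad(i=j).$$
The convolution of $\sigma_N$ with the law of $H_s$ is $e^{-\Phi(Y)}dY$, with $\Phi$ as in (\ref{A}). Here $e^{-W}=\sigma*\gamma_s$, and $W_0$ is defined in the same way. Gaussian smoothing makes a fine lattice almost flat (cf.\ \cite{MR}). Indeed, with $\vartheta=(1-as)^{-1}$, Poisson summation gives
$$e^{-W(z)}=\vartheta e^{a\vartheta|z|^2}\sum_{k\in\Z[i]}e^{-\pi^2\vartheta s|k|^2/h^2}e^{2\pi i\vartheta\,k\cdot z/h},$$
and similarly for $W_0$. So (\ref{W}) holds for $h\le h_0(s,\ep)$.

The choice (\ref{ah}) of $a$ ensures that
\begin{equation}\label{zero}
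\alpha(\wt q)=0,\qquad\wt q=q-s .
\end{equation}
To see this, give $(z,z')$ the law proportional to $\gamma_{\wt q}(z)\gamma_s(z'-z)\,d^2z\,\sigma(dz')$. Then $z$ has the law $\pi_{\wt q}$. The law of $z'$ is proportional to $\gamma_q\sigma$, so $\E|z'|^2=q$ by (\ref{ah}). Given $z'$, the variable $z$ is Gaussian with mean $\wt qz'/q$ and variance $\wt qs/q$. Hence $\E|z|^2=\wt q$, which is (\ref{zero}).

Put $e(y)=|\bar y|+|q(y)-\wt q|$. Proposition \ref{force} and (\ref{zero}) give
\begin{equation}\label{F}
|\partial_k\log A(y)|\le C\left(\ep Ne(y)+N^\de\right).
\end{equation}
We extend $A$ and $e$ to $\R^N$ by truncating each coordinate to $[-2R,2R]$. We also regard them as functions of a Hermitian matrix, through its eigenvalues.

\subsection{Deconvolution of the Weight}

We look for a positive solution $e^{-N^2F_t}$ of the backward heat equation $(\partial_t+\Delta/2N)e^{-N^2F_t}=0$, with $F_0=N^{-1}\Tr V$. An approximate reversal of the heat flow was used for Wigner matrices in \cite{EPRSY}. Here we need it for a time $s$ that does not depend on $N$.

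We take $F_t$ to be a polynomial in the moments $\mu_n=N^{-1}\Tr Y^n$. Let $\mu$ be the empirical spectral measure of $Y$, and put
$$p_n=\frac{\partial F_t}{\partial\mu_n},\qquad f_t(z)=\sum_nnp_nz^{n-1},\qquad
\mathcal H(\mu,p)=\frac12\int f_t^2\,d\mu-\frac12\iint\frac{f_t(x)-f_t(y)}{x-y}\,d\mu\,d\mu .$$
Then $N\nabla F_t=f_t(Y)$, and the backward heat equation reads
\begin{equation}\label{HJ}
\partial_tF=\mathcal H(\mu,p)-\frac1{2N^2}\sum_{n,n'}nn'\mu_{n+n'-2}\frac{\partial^2F}{\partial\mu_n\partial\mu_{n'}}\,.
\end{equation}
Give $\mu_n$ the degree $n$. Let $[F]_r$ be the sum of the absolute values of the coefficients of $F$, each multiplied by $r^{\rm degree}$.

\begin{lem}\label{dec}
For small $s$ there is a polynomial $F_t$ with $F_0=N^{-1}\Tr V$ such that, for $0\le t\le s$, we have $[F_t-F_0]_{8R}\le Ct$, and the two sides of {\rm(\ref{HJ})} differ by at most $N^{-10}$ in the norm $[\,\cdot\,]_{4R}$.
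\end{lem}

\begin{proof}
Let $\sum t^kF^{(k)}$ be the formal power series solution. By the ribbon graph expansion \cite{BIPZ}, $F^{(k)}$ is a sum over connected ribbon graphs with $k$ edges. A graph of genus $g$ has the factor $\pm N^{-2g}/|{\rm Aut}|$. Its vertices carry coefficients of $V$, its corners carry powers of $Y$, and each face contributes a moment $\mu_n$. There are at most $k+1$ vertices, each of degree at most $p$. Hence $[F^{(k)}]_{8R}\le C^{k+1}\sum N^{-2g}$, where the sum is over rooted graphs with $k$ edges.

Choose a spanning tree and walk around it, as in \cite{WL}. If the tree has $j$ edges, the graph is determined by the positions of their $2j$ sides among the $2k$ steps, the plane tree, and a pairing of the remaining steps. This pairing has genus $g$. By Wick's formula,
$$\sum N^{-2g}\le\sum_j\binom{2k}{2j}4^j\,\E\,N^{-1}\Tr H_1^{2(k-j)}\le C^k,\qquad k\le N .$$

Let $F_t$ be the sum of the terms with $k\le k_0=\lceil20\log N\rceil$. It satisfies (\ref{HJ}) to order $t^{k_0-1}$. These identities have degree $O(\log N)<N$, so they hold for independent variables $\mu_n$. Each derivative in (\ref{HJ}) costs a power of the degree, which is absorbed on passing from radius $8R$ to radius $4R$. The error is therefore at most $\sum_{j\ge k_0}(j+1)C^{j+2}s^j\le N^{-10}$.
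\end{proof}

In particular, for $\|Y\|\le2R$ and $|z|\le3R$ we have $f_t(z)=V'(z)+O(s)$, and the derivative of $f_t(z)$ in each eigenvalue of $Y$ is $O(1/N)$.

\subsection{The Auxiliary Ensemble}

Let $\PP^M$ be the law of the solution of
\begin{equation}\label{Y}
dY_t=dH_t-f_t(Y_t)\,dt,\qquad Y_0=M,\quad 0\le t\le s,
\end{equation}
where in the drift the eigenvalues are truncated to $[-2R,2R]$. We define two probability measures on paths, both restricted to $\|M\|\le R$:
\begin{equation}\label{PQ}
\PP\propto e^{-N\Tr V(M)}\sigma_N(dM)\,\PP^M,\qquad
\QQ\propto e^{-N\Tr V(M)}dM\cdot A(Y_s)\,\PP^M .
\end{equation}
Under $\PP$, the matrix $Y_0$ is the lattice ensemble with potential $V^h$. The law of $Y_0$ under $\QQ$ is the {\it auxiliary ensemble}.

The ordered eigenvalues of (\ref{Y}) satisfy Dyson's equation
\begin{equation}\label{DBM}
dy_k=N^{-1/2}d\beta_k+\Big(\frac1N\sum_{j\ne k}\frac1{y_k-y_j}-f_t(y_k)\Big)dt
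\end{equation}
with standard Brownian motions $\beta_k$, and they do not collide. This follows from \cite[Section 4.3]{AGZ} and Girsanov's theorem. Let $y,y'$ be two solutions with the same $\beta$, and put $d_k=y_k-y_k'$. The interaction contributes
$$-\frac1N\sum_{j<k}\frac{(\operatorname{sgn}d_k-\operatorname{sgn}d_j)(d_k-d_j)}{(y_k-y_j)(y'_k-y'_j)}\le0$$
to the derivative of $|y-y'|_1$, and the remaining drift contributes at most $C|y-y'|_1$. So for small $s$,
\begin{equation}\label{l1}
|y(s)-y'(s)|_1\le2|y(t)-y'(t)|_1,\qquad t\le s .
\end{equation}

The measure $\QQ$ is a Doob transform. Under it, (\ref{Y}) acquires the additional drift $r_t=N^{-1}\nabla\log A_t(Y_t)$, where $A_t(Y)$ is the expectation of $A(Y_s)$ under (\ref{Y}) given $Y_t=Y$. By (\ref{F}) and (\ref{l1}),
\begin{equation}\label{r}
\|r_t\|\le C\left(\ep\,\E_\QQ[e(Y_s)\mid Y_t]+N^{\de-1}\right)\le C .
\end{equation}

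\begin{lem}\label{couple}
The laws of the spectrum of $Y_s$ under $\PP$ and $\QQ$ differ by $o(1)$ in total variation, and the two normalizing constants in {\rm(\ref{PQ})} have ratio $1+o(1)$. Under both measures, the event $\sup_t\|Y_t\|\le2R$ is overwhelming. Under $\QQ$, the spectra $x$ of $Y_0$ and $y$ of $Y_s$ satisfy, with overwhelming probability,
\begin{equation}\label{mom}
|\bar x-\bar y|+|q(x)-q(y)-s|\le N^{\de-1}.
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal A=\{\|Y_0\|\le R,\ \sup_t\|Y_t\|\le2R\}$. This event is overwhelming under $\PP$ and $\QQ$, because the drifts are bounded and $s$ is small. Let $\mathbb W^M$ be the law of $M+H_t$. By Girsanov's theorem, It\^o's formula and Lemma \ref{dec}, on $\mathcal A$ we have
$$e^{-N\Tr V(M)}\,d\PP^M=(1+O(N^{-8}))\,e^{-N^2F_s(Y_s)}\,d\mathbb W^M .$$
So on $\mathcal A$, and up to this factor, the unnormalized measures (\ref{PQ}) coincide with
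\begin{equation}\label{PQ2}
e^{-N^2F_s(Y_s)}\sigma_N(dM)\,\mathbb W^M\qquad\text{and}\qquad e^{-N^2F_s(Y_s)}A(Y_s)\,dM\,\mathbb W^M,
\end{equation}
which we restrict to $\|Y_s\|\le2R$. The two measures (\ref{PQ2}) give the spectrum of $Y_s$ exactly the same density, a constant times
\begin{equation}\label{dens}
\prod_{j<k}(y_j-y_k)^2\,e^{-N^2F_s}A(y).
\end{equation}
Under the second measure, $Y_0-Y_s$ is independent of $Y_s$ and has the law of $H_s$, which gives (\ref{mom}). It remains to show that $\mathcal A$ is overwhelming for both normalized measures (\ref{PQ2}).

In (\ref{dens}), the conditional density of one eigenvalue is $f^2$, with $f\in\mathcal P_N$, times a factor whose logarithm has oscillation at most $C(s+\ep)N+CN^\de\le N$. By (\ref{tail}), $\|Y_s\|\le R-1$ with overwhelming probability. This settles the second measure.

Under the first measure, the entries of $M$ are independent given $Y_s=Y$. If $z=\sqrt NY_{ij}$ with $i<j$, the logarithmic Laplace transform of $\sqrt NM_{ij}$ is
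$$\theta\cdot z+s|\theta|^2/4+W(z)-W(z+s\theta/2),$$
and similarly on the diagonal. So the variables $\sqrt NM_{ij}$ are sub-Gaussian with parameter $O(s)$ around their means. The mean of $M$ is $Y-sB(Y)$, up to a scalar matrix of norm $O(s\ep)$. Lemma \ref{conc} and a net argument give $\|M-Y\|\le C\sqrt s$ with overwhelming probability. Between its endpoints the path is a Brownian bridge, which stays within $C\sqrt s$ of them.
\end{proof}

\section{Double Scaling Limit for the Auxiliary Ensemble}

Put $J=[-R,R]$ and $w=e^{-NV}$. Under $\QQ$, condition on the Brownian motions $\beta$ in (\ref{DBM}). The spectrum $y$ of $Y_s$ is then a function of the spectrum $x$ of $Y_0$, and $x$ has a density on $J^N$ proportional to
\begin{equation}\label{gas}
\prod_{j<k}(x_j-x_k)^2\prod_jw(x_j)\;e^{\Psi(x)},\qquad\Psi(x)=\log A(y).
\end{equation}
Sorting does not increase the distance $|\cdot|_1$. So (\ref{F}) and (\ref{l1}) give
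\begin{equation}\label{Psi}
|\Psi(x')-\Psi(x)|\le C\left(\ep Ne(y)+N^\de\right)|x-x'|_1\qquad\text{if }|x-x'|_1\le2R .
\end{equation}

We will use Nikolskii's inequality in the form
\begin{equation}\label{Nik}
f(t)^2\le CN^3\int_If^2,\qquad f\in\mathcal P_{2N},\quad t\in I\subset J,\quad|I|\ge1/N,
\end{equation}
for intervals $I$. It follows from the unweighted inequality on an interval of length $1/N$, where $w$ varies by a bounded factor.

\subsection{Regular Configurations}

Let $e_k\in\mathcal P_N$ be the Lagrange functions, $e_k(x_j)=\de_{jk}$. We call $x\in J^N$ {\it $L$-regular} if $\int_Je_k^2\le e^L$ for all $k$. The next lemma is a discrepancy estimate in the spirit of \cite{Bla}.

\begin{lem}\label{disc}
If $x$ is $L$-regular and $L\ge\log N$, then
\begin{equation}\label{pot}
\Big|\sum_j\log|z-x_j|-N\Pi(z)\Big|\le CL,\qquad|z|\le3R,\quad\operatorname{dist}(z,J)\ge N^{-2}.
\end{equation}
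\end{lem}

\begin{proof}
Let $P(z)=\prod(z-x_j)$, and let $\Lambda$ be the norm of $P\sqrt w\,e^{-Nl/2}$ in $L^2(J)$. Regularity gives
$$|P'(x_k)|\sqrt{w(x_k)}\ge\Lambda e^{(Nl-L)/2}/(2R).$$
Let $P_*$ be the monic polynomial of degree $N-1$ whose zeros are the quantiles of $\nu_V$ of orders $j/N$. Its zero counting function differs from that of $N\nu_V$ by at most one. A logarithm truncated at $N^{-2}$ has variation $O(\log N)$, and $\rho_V$ is bounded. Hence $\log|P_*|=N\Pi+O(\log N)$ in the region (\ref{pot}), and by (\ref{EL}), $|P_*|\sqrt w\le N^Ce^{Nl/2}$ on $J$. Expanding in partial fractions, we get
\begin{equation}\label{pf}
\left|\frac{P_*(z)}{P(z)}\right|=\left|\sum_k\frac{P_*(x_k)}{P'(x_k)(z-x_k)}\right|\le\frac{N^Ce^{L/2}}{\Lambda\operatorname{dist}(z,J)}\,.
\end{equation}
Letting $z\to\infty$ gives $\Lambda\le N^Ce^{L/2}$.

The function $\log|P|-N\Pi$ is subharmonic off the support of $\nu_V$ and vanishes at infinity. On the support it is at most $\log\Lambda+C\log N$, by (\ref{EL}) and (\ref{Nik}). The maximum principle gives the upper bound in (\ref{pot}), and also $\Lambda\ge N^{-C}$. Now (\ref{pf}) gives the lower bound.
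\end{proof}

Taking Fourier coefficients in (\ref{pot}) on the circle $|z|=2R$, we obtain
\begin{equation}\label{mom2}
|\bar x|+|q(x)-q|\le CL/N .
\end{equation}

Let $\varrho_k$ be the conditional density of $x_k$ in (\ref{gas}), given the other points. Then $\E[1/\varrho_k(x_k)]\le2R$. So with overwhelming probability, $\varrho_k(x_k)\ge e^{-N^\de}$ for all $k$. If $x'$ is obtained from $x$ by replacing $x_k$ with $t$, then
$$\varrho_k(t)/\varrho_k(x_k)=e_k(t)^2e^{\Psi(x')-\Psi(x)}.$$
Integrating over $t$ and using (\ref{Psi}), we see that $x$ is $L$-regular with $L=C(\ep Ne(y)+N^\de)$. Then (\ref{mom}) and (\ref{mom2}) give $e(y)\le C\ep e(y)+CN^{\de-1}$. For small $\ep$ we conclude that, with overwhelming $\QQ$-probability,
\begin{equation}\label{good}
e(y)\le CN^{\de-1},\qquad x\text{ is $CN^\de$-regular},\qquad\sup_t\|r_t\|\le CN^{\de-1}.
\end{equation}
The last bound follows from the first, from (\ref{r}), and from Doob's maximal inequality.

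\subsection{Universal Kernel}

Assume (\ref{H1}) and (\ref{H2}), with $c=c_N\in[-R+1,R-1]$. Put
$$\eta=\ell N^{3\de},\qquad I=[c-\eta,c+\eta],\qquad d=\lfloor N^{-\de}/\ell\rfloor .$$
We condition on $\beta$ and on the points outside $I$. With overwhelming probability these data admit a completion $x$ that has the first two properties in (\ref{good}). We fix such a completion.

Let $n_I$ be the number of points in $I$. The function
$$\log\frac{(t-c)^{2m+2}+2\eta^{2m+2}}{(t-c)^{2m+2}+\eta^{2m+2}}$$
is positive, is at least $\log\frac32$ on $I$, and is a finite sum of terms $\pm\log|z-t|$ with $|\Im z|\ge\eta/C$. So (\ref{pot}) and (\ref{H1}) give $n_I=O(N\eta^{2m+1}+N^\de)$. By (\ref{Psi}), moving the points inside $I$ changes $\Psi$ by
$$O(n_I\eta N^\de)=O(\ell N^{(6m+7)\de})=o(1).$$
Up to a factor $1+o(1)$, the points in $I$ therefore form an orthogonal polynomial ensemble. Its kernel $K^I$ is the reproducing kernel, for the norm of $L^2(I)$, of the space
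$$\mathcal P^I=\{f\in\mathcal P_N:\ f(x_j)=0\text{ whenever }x_j\notin I\}.$$

We compare $K^I$ with $K_{N\pm d}$. The argument combines fast decreasing polynomials, as in \cite{Tot}, with the comparison method of \cite{Lub}. Let $t,t'=c+O(\ell)$. With $T_n$ the Chebyshev polynomial of degree $n=\lfloor d/2\rfloor$, put
$$Q(z)=T_n\left(1+\frac{\eta^2/4-(z-t)^2}{2R^2}\right)\Big/\,T_n\left(1+\frac{\eta^2}{8R^2}\right).$$
Then $Q(t)=1$, $|Q|\le1$ on $J$, and $|Q|\le e^{-N^{2\de}/C}$ on $J\setminus I$. By Bernstein's inequality, $Q(t')=1+O(d\ell)=1+o(1)$.

Let $f\in\mathcal P^I$ and $\int_If^2=1$. Since $f=\sum_{x_j\in I}f(x_j)e_j$, regularity and (\ref{Nik}) give $\int_Jf^2\le e^{CN^\de}$. The function $fQ$ lies in $\mathcal P_{N+d}$, and by (\ref{tail}) its norm in $L^2(\R)$ is at most $1+o(1)$. Hence
\begin{equation}\label{up}
K^I(t,t)\le(1+o(1))K_{N+d}(t,t).
\end{equation}

Next, put $g=K_{N-d}(\cdot,t)Q$ and $f=g-\sum_{x_j\notin I}g(x_j)e_j$. Then $f\in\mathcal P^I$, and $f-g=O(e^{-N^\de})$ on $J$. By (\ref{up}) and (\ref{H2}),
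$$\int_I\big(K^I(\cdot,t)-f\big)^2=K^I(t,t)-2f(t)+\int_If^2\le K^I(t,t)-K_{N-d}(t,t)+o(1)=o(1/\ell).$$
Evaluation at $t'$ has norm $K^I(t',t')^{1/2}=O(\ell^{-1/2})$ on $\mathcal P^I$. So $K^I(t',t)=f(t')+o(1/\ell)$, that is,
\begin{equation}\label{KI}
\boxed{\ell K^I(c+\ell u,c+\ell v)\to\mathcal K(u,v).}
\end{equation}
The convergence is locally uniform in $u,v$ and uniform over the admitted data. By Hadamard's inequality, the Fredholm determinants that give the Laplace functionals converge as well. Thus under $\QQ$ the points $(x_j-c)/\ell$ converge in distribution to the determinantal process with kernel $\mathcal K$.

\section{Double Scaling Limit for the Lattice Ensemble}

By Lemma \ref{couple}, we can couple a path $Y$ of law $\PP$ and a path $Y^\flat$ of law $\QQ$ so that $Y_s$ and $Y_s^\flat$ have the same spectrum with probability $1-o(1)$. We must pass from time $s$ back to time $0$. This is possible because the spacing $\ell$ at the critical point is much larger than the noise $N^{-1/2}$ acting on an eigenvalue. The same fact underlies \cite{CKLW}. Here, however, nothing is known in advance about the spectrum of $Y_0$.

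\subsection{Characteristics}

For either path, with eigenvalues $y_j(t)$, put
$$g_t(z)=\frac1N\sum_j\frac1{z-y_j(t)},\qquad u_t=g_t-f_t,\qquad D_{n,t}(z)=\frac1N\sum_j\frac1{|z-y_j(t)|^{2n}}\,.$$
The coefficients of $f_t$ are evaluated at $Y_t$. The function $u_t$ approximately solves the complex Burgers equation, as in \cite{Mat}, and we follow its characteristics, as in \cite{HL}.

\begin{lem}\label{char}
Under both $\PP$ and $\QQ$, the following holds with overwhelming probability. For every segment $z_t=z+tw$, $0\le t\le s$, in $\{|z|\le2R,\ \Im z\ge1/N\}$, and all $t_1<t_2$,
\begin{equation}\label{chareq}
\left|u_{t_2}(z_{t_2})-u_{t_1}(z_{t_1})+\int_{t_1}^{t_2}(u_t(z_t)-w)\,u_t'(z_t)\,dt\right|
\le CN^{\de-1}\sup_{t_1\le t\le t_2}\big(1+D_{2,t}(z_t)\big)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{couple} and (\ref{good}), we may stop the process when $\|Y_t\|$ reaches $2R$ or $\|r_t\|$ exceeds $CN^{\de-1}$. Under $\PP$ we have $r_t=0$. Put $\chi_t(z)=\int\frac{f_t(z)-f_t(y)}{z-y}d\mu(y)$.

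We first ignore $r_t$. By It\^o's formula, the drift of $g_t(z)$ is $-gg'+(fg)'-\chi'$, and the drift of $\mu_n$ is $-\partial\mathcal H/\partial p_n$. Differentiate (\ref{HJ}) in $\mu_n$ and use Lemma \ref{dec}. This shows that the drift of $p_n$ is $\partial\mathcal H/\partial\mu_n$, up to terms that contribute $O(N^{-2})$ to $f_t(z)$. So the drift of $f_t(z)$ is $ff'-\chi'+O(N^{-2})$. Subtracting, and restoring $r_t$, we get
$$du_t(z)=-u_tu_t'\,dt+O\big(N^{\de-1}(1+D_{1,t})\big)dt+d\mathfrak m_t,\qquad d\langle\mathfrak m\rangle_t\le CN^{-2}(1+D_{2,t})\,dt,$$
where $\mathfrak m$ is a martingale. Note that $D_{1,t}\le D_{2,t}^{1/2}$.

Along a fixed segment, the real and imaginary parts of the martingale are time changes of Brownian motions, run for a time at most $N^C$. The modulus of continuity of Brownian motion bounds all their increments by $N^\de(N^{-4}+\langle\mathfrak m\rangle_{t_2}-\langle\mathfrak m\rangle_{t_1})^{1/2}$, with overwhelming probability. This proves (\ref{chareq}) on a net of polynomially many segments. Both sides are $N^C$-Lipschitz in $(z,w)$, so it holds for all segments.
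\end{proof}

The two paths satisfy
\begin{equation}\label{ends}
u_s=u_s^\flat,\qquad u_0-u_0^\flat=g_0-g_0^\flat .
\end{equation}
Let $g_V$ be the Stieltjes transform of $\nu_V$. By (\ref{good}), (\ref{pot}) and the gradient estimate for harmonic functions,
\begin{equation}\label{ll}
|g_0^\flat(z)-g_V(z)|\le\frac{CN^{\de-1}}{\Im z},\qquad|z|\le2R,\quad\Im z\ge1/N .
\end{equation}

{\it Macroscopic scale.} Let $|z-i|\le\frac12$ and $w=u_0^\flat(z)$. For small $s$ we have $\Im z_t\ge\frac14$, so $u_t'$ and $D_{2,t}$ are bounded along the segment. We apply (\ref{chareq}) and Gronwall's inequality forward in time for $Y^\flat$, and then backward in time for $Y$. By (\ref{ends}) and (\ref{ll}),
\begin{equation}\label{macro}
g_0(z)=g_V(z)+O(N^{\de-1}),\qquad|z-i|\le\tfrac12 .
\end{equation}

{\it Critical scale. First approximation.} Assume (\ref{H1}). Fix $r\ge2$, and consider the points
$$|\Re z-c|\le r\ell,\qquad\ell N^{-\de}\le\Im z\le2\ell .$$
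The $O$-constants below may depend on $r$. In the integral for $g_V(z)$, the part within distance $4r\ell$ of $c$ is $O(\ell^2\log N)$. We expand the rest to first order at $c$, with an error of the same size. Since $1/(N\ell)\le\ell^2$, (\ref{ll}) gives
$$u_0^\flat(z)=w_0+w_1(z-c)+O(\ell^2N^{2\de}).$$
Here $w_0,w_1$ are real, and for large $N$ they are bounded by a constant that depends only on $\mathcal V,R,m,C_0$. We choose $s$ so that $s|w_0|,\,s|w_1|\le\frac12$.

Take $w=w_0+w_1(z-c)$, so that $\Im z_t=(1+tw_1)\Im z$. The polynomial $f_t$ is real and bounded. Hence for either path, at any point $z$ with $|z|\le2R$ in the upper half-plane,
\begin{equation}\label{D1}
D_{1,t}(z)=-\frac{\Im u_t(z)}{\Im z}-f_t'(\Re z)+O((\Im z)^2),\qquad|u_t'|\le D_{1,t}+C,\qquad D_{2,t}\le\frac{D_{1,t}}{(\Im z)^2}\,.
\end{equation}
As long as $|u_t(z_t)-w|\le\Im z$, it follows that $u_t'(z_t)=O(1)$ and that the right side of (\ref{chareq}) is $O(\ell^2N^{2\de})$. This is much smaller than $\Im z$. Gronwall's inequality and continuity in $t$, again forward for $Y^\flat$ and backward for $Y$, now show that both paths satisfy
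\begin{equation}\label{crude}
u_t(z_t)=w_0+w_1(z-c)+O(\ell^2N^{2\de}),\qquad0\le t\le s .
\end{equation}

{\it Critical scale. Second approximation.} Estimate (\ref{crude}) does not resolve single eigenvalues, but it improves the bound on $D_{2,t}$. Let $\Im z\le\ell$. By (\ref{D1}) and (\ref{crude}),
$$\tfrac34(\Im z_t)^2D_{2,t}(z_t)\le D_{1,t}(z_t)-D_{1,t}(z_t+i\Im z_t)=O(\ell N^{3\de}).$$
So $D_{2,t}(z_t)=O(\ell^{-1}N^{5\de})$ for both paths.

We now replace $w$ by $u_0^\flat(z)$. This moves the segment by $o(\Im z)$, so the bounds on $D_{1,t}$ and $D_{2,t}$ persist. A last application of (\ref{chareq}) and (\ref{ends}) gives $g_0(z)-g_0^\flat(z)=O(N^{4\de-1}\ell^{-1/2})$. Let $\la_j$ and $x_j$ be the eigenvalues of $Y_0$ and $Y_0^\flat$. We have shown that, with probability $1-o(1)$,
\begin{equation}\label{fine}
\boxed{\sum_j\frac1{\zeta-(\la_j-c)/\ell}-\sum_j\frac1{\zeta-(x_j-c)/\ell}=O(\ell^{1/2}N^{4\de})=o(1),}
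\end{equation}
uniformly for $|\Re\zeta|\le r$ and $N^{-\de}\le|\Im\zeta|\le1$.

Let $\f\in C_0^\infty(-r,r)$. It has an extension $\wt\f$, supported in $|\Re\zeta|\le r$, $|\Im\zeta|\le1$, with $\bar\partial\wt\f=O(|\Im\zeta|^n)$ for any prescribed $n$. Integrate the left side of (\ref{fine}) against $\bar\partial\wt\f$. The strip $|\Im\zeta|<N^{-\de}$ contributes $O(N^{1-n\de})$. By the Cauchy--Pompeiu formula,
\begin{equation}\label{same}
\sum_j\f\left(\frac{\la_j-c}\ell\right)-\sum_j\f\left(\frac{x_j-c}\ell\right)\to0\quad\text{in probability}.
\end{equation}

\subsection{Free Energy}

By Lemma \ref{couple} and (\ref{tail}), $Z_N^h(V^h)/Z_N(V)=(1+o(1))\,\E_{\QQ_0}A(Y_s)$, where $\QQ_0$ is defined like $\QQ$ but with $A=1$. The proof of (\ref{good}) applies to $\QQ_0$ as well. So the event $e(Y_s)\le CN^{\de-1}$ is overwhelming under both $\QQ_0$ and $\QQ$, and it suffices to evaluate $A$ on this event.

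Integrating (\ref{forceq}) along the segment from $0$ to $y$, we find
$$\frac2{N^2}\log A(y)=-W(0)-\int_0^{\wt q}\alpha(q')\,dq'+o(1).$$
With $v$ related to $q'$ as in (\ref{alpha}), the function
$$\log\int e^{-|z|^2/v-W}d^2z+\frac{q'}v-1-\log(\pi q')$$
has derivative $-\alpha(q')$ and tends to $-W(0)$ as $q'\to0$. At $q'=\wt q$ we have $v=\wt q$, by (\ref{zero}). So its value there is $\log\int\gamma_{\wt q}\,e^{-W}d^2z=\log\int\gamma_q\,d\sigma$. This proves (\ref{free}).

Together with (\ref{macro}), (\ref{KI}) and (\ref{same}), this gives our main result.

\begin{theo}\label{main}
Let $\mathcal V$ be a compact set of centered polynomials of even degree $p\ge2$ with positive leading coefficients. Let $m\ge1$, $C_0>0$ and $R\ge R_0(\mathcal V)$. There is $h_0=h_0(\mathcal V,R,m,C_0)>0$ with the following property. Fix $0<h\le h_0$, let $V_N\in\mathcal V$, and let $\la_1,\dots,\la_N$ be the eigenvalues of the lattice ensemble {\rm(\ref{lat})} with potential $V_N^h$.
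\begin{enumerate}
\item The measures $N^{-1}\sum\de_{\la_j}-\nu_{V_N}$ tend to zero weakly in probability, and {\rm(\ref{free})} holds with $V=V_N$.
\item If $|c_N|\le R-1$ and {\rm(\ref{H1})}, {\rm(\ref{H2})} hold, then the points $N^{1/(2m+1)}(\la_j-c_N)$ converge in distribution, for the vague topology, to the determinantal process with kernel $\mathcal K$.
\end{enumerate}
\end{theo}

\section{Critical Behavior at the Merging of Two Cuts}

Let $V$ and $c$ be as in (\ref{CK}), with $V$ a polynomial. An example is the nonsymmetric quartic polynomial of \cite{BE}, for which
$$\rho_V(x)=\frac{(x-c)^2\sqrt{4-x^2}}{2\pi(1+c^2)},\qquad-2<c<2 .$$
Let $T_N=1+LN^{-2/3}$ be the temperature, and let $d_N$ be the mean of $\nu_{V/T_N}$. Put
\begin{equation}\label{VN}
V_N(x)=V(x+d_N)/T_N,\qquad c_N=c-d_N .
\end{equation}
For large $N$ these centered polynomials lie in a compact set that does not depend on $L$. Hypothesis (\ref{H2}) follows from (\ref{CK}), with $N/T_N$ in place of $N$. By \cite[Lemma 3.1 and Proposition 3.3]{CK}, $T\rho_{V/T}\le\rho_V+C|T-1|$ in a fixed neighborhood of $c$, for $T$ near $1$. This gives (\ref{H1}) with $m=1$ and with $C_0$ independent of $L$. So Theorem \ref{main} yields the following.

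\begin{theo}\label{PII}
Let $V$ be a polynomial whose equilibrium measure is supported on one interval and has, as its only singular point, an interior double zero $c$ of the density. Fix $R$ large enough and $0<h\le h_0(V,R)$. For every $L\in\R$, in the lattice ensemble with potential $V_N^h$ given by {\rm(\ref{VN})} and {\rm(\ref{Vh})}, the points $(bN)^{1/3}(\la_j-c_N)$ converge in distribution to the determinantal process with kernel $K^{\rm II}(u,v;\kappa)$. The constants $b$ and $\kappa$ are those of {\rm(\ref{CKc})}.
\end{theo}

{\it The even quartic polynomial.} The family $V_t(x)=x^4/4-tx^2$ is closed under (\ref{Vh}). Writing $q_t$ for the variance of $\nu_{V_t}$, we have
\begin{equation}\label{tau}
V_t^h=V_\tau,\qquad\tau=t+\tfrac12a_h(q_t).
\end{equation}
The critical value is $t=1$, where $\rho(x)=x^2\sqrt{4-x^2}/(2\pi)$. For $t>1$ there are two cuts, the variable $x^2$ has a semicircle law centered at $2t$, and $q_t=2t$. For $t\le1$ there is one cut, and the solution of \cite{BIPZ} gives $q_t=\gamma+\gamma^3$ with $\gamma=(t+\sqrt{t^2+3})/3$. Therefore
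\begin{equation}\label{qt}
q_1=2,\qquad q'_{1-}=q'_{1+}=2,\qquad q''_{1-}=2,\qquad q''_{1+}=0 .
\end{equation}
For small $h$, (\ref{tau}) is an increasing $C^1$ change of parameter on $\frac12\le t\le\frac32$, analytic on each side of $t=1$. It maps $t=1$ to
\begin{equation}\label{tauc}
\boxed{\tau_c=1+\tfrac12a_h(2).}
\end{equation}

The derivative of $N^{-2}\log Z_N^h(V_\tau)$ in $\tau$ is the expectation of $N^{-1}\Tr M^2$. It is bounded by $R^2$, and it tends to $q_{t(\tau)}$ by Theorem \ref{main}. So the free energy
$$\mathcal F(\tau)=-\lim_{N\to\infty}\frac1{N^2}\log\frac{Z_N^h(V_\tau)}{Z_N^h(V_{\tau_c})}$$
exists near $\tau_c$, and $\mathcal F'(\tau)=-q_{t(\tau)}$. Its next two derivatives follow from (\ref{tau}) and (\ref{qt}).

Finally, $V_t(x)=t^2V_1(x/\sqrt t)$. So (\ref{H1}) and (\ref{H2}) hold as above when $N^{2/3}(t-1)$ converges, with $b=\frac14$ and $L=-2\lim N^{2/3}(t-1)$. We obtain the following statement, in which the potential is not corrected.

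\begin{theo}\label{quartic}
Fix $R$ large enough and $0<h\le h_0(R)$. Consider the lattice ensemble {\rm(\ref{lat})} with $V(x)=x^4/4-\tau x^2$, for $\tau$ near the value {\rm(\ref{tauc})}.
\begin{enumerate}
\item The limiting eigenvalue distribution has one cut for $\tau\le\tau_c$ and two cuts for $\tau>\tau_c$.
\item The free energy is of class $C^2$ and continues analytically through $\tau_c$ from each side. Its third derivative has the jump
$$\mathcal F'''(\tau_c+)-\mathcal F'''(\tau_c-)=\frac2{(1+a_h'(2))^3}\,.$$
\item If $\tau=\tau_c+\theta N^{-2/3}$ with $\theta\in\R$ fixed, then the points $(N/4)^{1/3}\la_j$ converge in distribution to the determinantal process with kernel $K^{\rm II}(u,v;\kappa)$, where $\kappa=-2^{2/3}\theta/(1+a_h'(2))$.
\end{enumerate}
\end{theo}

\section{Conclusion}

We studied the one-matrix model on a lattice of small fixed mesh, with a large cutoff on the operator norm. In this setting we proved the following.
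\begin{itemize}
\item For centered potentials, the limiting spectrum and the free energy are given exactly by the unitary ensemble, after the quadratic correction (\ref{Vh}). The even quartic model has a third order transition at the explicit point (\ref{tauc}).
\item For $m=1$, the Painlev\'e II double scaling limit holds, for symmetric and nonsymmetric critical points.
\item For $m>1$, every limit of the unitary ensemble that satisfies (\ref{H1}) and (\ref{H2}) is also a limit of the lattice ensemble.
\end{itemize}
The proof uses the smallness of $h$ in Section 2, so it does not reach matrices with entries $\pm1$. It uses the large spacing at the critical point in Section 5, so it says nothing about local statistics at regular points.

\section{Appendix. A Moment Inequality for Paths}

The following inequality is a form of the Poincar\'e inequality on path space (cf.\ \cite{CHL}). We include the proof because we need a constant that does not depend on the length of the time interval.

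Let $U_t$ be the stationary diffusion on $SU(N)$ whose semigroup satisfies (\ref{BEm}). Let $F$ be a real functional of the path on a finite interval. Assume that $F$ is defined on piecewise continuous paths and is continuously differentiable for the uniform distance, with bounded derivative. Put $|DF|=\sup_H|\partial_HF|$, with $\partial_H$ as in the proof of Lemma \ref{resp}.

\begin{prop}\label{path}
For $p=2,4,8,\dots$,
$$\|F-\E F\|_p\le C_pN^{-1/2}\big\||DF|\big\|_p .$$
\end{prop}

\begin{proof}
First let $F=f(U_{t_1},\dots,U_{t_n})$, and extend the process to all negative times. Let $f_t(U_t)$ be the conditional expectation of $F$ given the past up to time $t$. The values $U_{t_i}$ with $t_i\le t$ are regarded as parameters of $f_t$. By It\^o's formula, $\Var F=\frac2N\E\int_\R|\nabla f_t(U_t)|^2dt$.

Iterating the gradient bound in (\ref{BEm}), we see that $|\nabla f_t(U_t)|$ is at most the conditional expectation of $\sum_{t_i>t}e^{-(t_i-t)/4}|\nabla_if|$. The inequalities of Jensen and Minkowski then give
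$$\Var F\le\frac4N\,\E\Big(\sum_i|\nabla_if|\Big)^2 .$$
For general $F$, approximate the path uniformly by step functions. This gives $\Var F\le\frac4N\E|DF|^2$, which is the case $p=2$.

For $p\ge4$, apply this to $G^{p/2}$, where $G=F-\E F$:
$$\|G\|_p^p\le\|G\|_{p/2}^p+\frac{p^2}N\,\|G\|_p^{p-2}\big\||DF|\big\|_p^2 .$$
The claim follows by induction on $p$.
\end{proof}

\begin{thebibliography}{EPRSY}

\bibitem[AEK]{AEK} O. Ajanki, L. Erd\H os and T. Kr\"uger, Singularities of solutions to quadratic vector equations on the complex upper half-plane, {\it Comm. Pure Appl. Math.} {\bf 70} (2017).

\bibitem[AGZ]{AGZ} G. Anderson, A. Guionnet and O. Zeitouni, {\it An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem[BDJ]{BDJ} J. Baik, P. Deift and K. Johansson, On the distribution of the length of the longest increasing subsequence of random permutations, {\it J. Amer. Math. Soc.} {\bf 12} (1999).

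\bibitem[BGL]{BGL} D. Bakry, I. Gentil and M. Ledoux, {\it Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem[Bla]{Bla} H.-P. Blatt, On the distribution of simple zeros of polynomials, {\it J. Approx. Theory} {\bf 69} (1992).

\bibitem[BE]{BE} P. Bleher and B. Eynard, Double scaling limit in random matrix models and a nonlinear hierarchy of differential equations, {\it J. Phys. A} {\bf 36} (2003).

\bibitem[BI]{BI} P. Bleher and A. Its, Double scaling limit in the random matrix model: the Riemann--Hilbert approach, {\it Comm. Pure Appl. Math.} {\bf 56} (2003).

\bibitem[BIPZ]{BIPZ} E. Br\'ezin, C. Itzykson, G. Parisi and J.-B. Zuber, Planar diagrams, {\it Comm. Math. Phys.} {\bf 59} (1978).

\bibitem[CHL]{CHL} M. Capitaine, E. Hsu and M. Ledoux, Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces, {\it Electron. Comm. Probab.} {\bf 2} (1997).

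\bibitem[CK]{CK} T. Claeys and A. Kuijlaars, Universality of the double scaling limit in random matrix models, {\it Comm. Pure Appl. Math.} {\bf 59} (2006); arXiv:math-ph/0501074.

\bibitem[CKLW]{CKLW} T. Claeys, A. Kuijlaars, K. Liechty and D. Wang, Propagation of singular behavior for Gaussian perturbations of random matrices, {\it Comm. Math. Phys.} {\bf 362} (2018); arXiv:1608.05870.

\bibitem[CKPR]{CKPR} L. Cugliandolo, J. Kurchan, G. Parisi and F. Ritort, Matrix models as solvable glass models, {\it Phys. Rev. Lett.} {\bf 74} (1995); arXiv:cond-mat/9407086.

\bibitem[DKM]{DKM} P. Deift, T. Kriecherbauer and K. McLaughlin, New results on the equilibrium measure for logarithmic potentials in the presence of an external field, {\it J. Approx. Theory} {\bf 95} (1998).

\bibitem[EPRSY]{EPRSY} L. Erd\H os, S. P\'ech\'e, J. Ram\'irez, B. Schlein and H.-T. Yau, Bulk universality for Wigner matrices, {\it Comm. Pure Appl. Math.} {\bf 63} (2010).

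\bibitem[GW]{GW} D. Gross and E. Witten, Possible third-order phase transition in the large-$N$ lattice gauge theory, {\it Phys. Rev. D} {\bf 21} (1980).

\bibitem[GN]{GN} A. Guionnet and J. Novak, Asymptotics of unitary multimatrix models: the Schwinger--Dyson lattice and topological recursion, {\it J. Funct. Anal.} {\bf 268} (2015).

\bibitem[HMS]{HMS} S. Hartnoll, E. Mazenc and Z. Shi, Topological order in matrix Ising models, {\it SciPost Phys.} {\bf 7} (2019); arXiv:1908.07058.

\bibitem[HL]{HL} J. Huang and B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials, {\it Probab. Theory Related Fields} {\bf 175} (2019).

\bibitem[Lub]{Lub} D. Lubinsky, A new approach to universality limits involving orthogonal polynomials, {\it Ann. of Math.} {\bf 170} (2009).

\bibitem[Mat]{Mat} A. Matytsin, On the large-$N$ limit of the Itzykson--Zuber integral, {\it Nucl. Phys. B} {\bf 411} (1994).

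\bibitem[MR]{MR} D. Micciancio and O. Regev, Worst-case to average-case reductions based on Gaussian measures, {\it SIAM J. Comput.} {\bf 37} (2007).

\bibitem[Shc]{Shc} M. Shcherbina, Double scaling limit for matrix models with nonanalytic potentials, {\it J. Math. Phys.} {\bf 49} (2008).

\bibitem[Tot]{Tot} V. Totik, Asymptotics for Christoffel functions with varying weights, {\it Adv. in Appl. Math.} {\bf 25} (2000).

\bibitem[WL]{WL} T. Walsh and A. Lehman, Counting rooted maps by genus. II, {\it J. Combin. Theory Ser. B} {\bf 13} (1972).

\end{thebibliography}

\medskip
\noindent{\it Note.} The iteration leading to (\ref{exp}) adapts the iterated Gamma operators of I. Nourdin and G. Peccati, Cumulants on the Wiener space, {\it J. Funct. Anal.} {\bf 258} (2010).

\end{document}
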